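# CANCELLATION IN THE $k$-MEANS HESSIAN FOR MANY CLUSTERS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The Hessian in Pollard's central limit theorem for $k$-means is a diagonal matrix minus a matrix of integrals over the cluster boundaries. For every fixed continuous density on $\mathbb R^d$, $d\ge2$, with finite variance, it is shown that at the optimal centres, once $k$ is large enough, the boundary integrals cancel all but a fraction $O(d^{-1}\log d)$ of the trace. The constant is absolute. Whenever the central limit theorem applies for such $k$, clusters carrying most of the probability have their centres estimated with asymptotic efficiency $O(d^{-2}\log^2 d)$, relative to estimation with known boundaries. For the spherical normal distribution the fraction already tends to zero as $d\to\infty$ if $k$ grows faster than every power of $d$ and $k\le d^{d/4}$. The proofs rest on an inequality for ties in a Gaussian maximum.

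*Key words and phrases.* $k$-means clustering, Hessian, asymptotic efficiency, Lloyd's algorithm, Gaussian maxima, log-concavity.

*AMS subject classification.* Primary 62H30; secondary 60E15, 60D05.

**1. Introduction.** This paper asks how much of the curvature of the $k$-means criterion is lost through the movement of the cluster boundaries. For a fixed continuous density in high dimension, divided into sufficiently many clusters, almost all of it is lost. The curvature in question is the matrix $\Gamma$ in the central limit theorem of Pollard (1982), which extended a one-dimensional result of Hartigan (1978).

Let $P$ have a continuous density $f$ on $\mathbb R^d$ and a finite second moment. For distinct centres $\mathbf a=[a_1,\dots,a_k]$, put $\rho(x)=\min_i|x-a_i|$ and let $a(x)$ be the centre nearest to $x$. The population within cluster sum of squares is $W(\mathbf a)=P\rho^2$. Write $A_i$ for the cell of $a_i$, $F_{ij}$ for the face common to $A_i$ and $A_j$, $p_i=PA_i$ and $r_{ij}=|a_i-a_j|$.

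Under Pollard's domination condition, that $f(x)\le g(|x|)$ with $\int_0^\infty r^dg(r)\,dr<\infty$, the function $W$ has a second derivative $\Gamma$ with blocks

$$
\begin{aligned}
\Gamma_{ii}&=2p_iI_d-2\sum_{j\ne i}r_{ij}^{-1}\int_{F_{ij}}f(x)(x-a_i)(x-a_i)'\,d\sigma,\\
\Gamma_{ij}&=2r_{ij}^{-1}\int_{F_{ij}}f(x)(x-a_i)(x-a_j)'\,d\sigma\qquad(i\neq j).
\end{aligned}\tag{1}
$$

(Pollard's display (6) prints $\Gamma_{ij}$ with the opposite sign. The sign here is the one his proof gives.) Suppose also that the minimizer $\boldsymbol\mu$ of $W$ is unique up to labelling and that $\Gamma$ is positive definite there. His theorem then states that the optimal centres $\mathbf b_n$ for $n$ independent observations satisfy

$$n^{1/2}(\mathbf b_n-\boldsymbol\mu)\rightsquigarrow N(0,\Gamma^{-1}V\Gamma^{-1}),\tag{2}$$

where $V$ is block diagonal with blocks $V_i=4\int_{A_i}(x-\mu_i)(x-\mu_i)'\,dP$.

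If the population cells were known, one could average the observations in each. That estimator obeys (2) with $\Gamma$ replaced by $D=\operatorname{diag}(2p_iI_d)$. At a local minimum, $0\le\Gamma\le D$. The fraction of the curvature that survives is

$$\tau=\frac{\operatorname{tr}\Gamma}{\operatorname{tr}D}=1-\frac Sd,\qquad S=\sum_iS_i,\qquad S_i=\sum_{j\ne i}r_{ij}^{-1}\int_{F_{ij}}f\rho^2\,d\sigma .\tag{3}$$

The expression $1-S/d$ will define $\tau$ whether or not the domination condition holds. Theorem 1, in Section 3, bounds $\tau$ for arbitrary centres. It shows that for optimal centres and $d\ge 2$,

$$\limsup_{k\to\infty}\tau\le C\,\frac{\log d}{d}.$$

How large $k$ must be depends on $f$ and $d$, because the cells must be small on the scale on which $f$ varies. Theorem 2 reaches much smaller values of $k$ for the spherical normal distribution.

Earlier work has mostly been concerned with whether $\Gamma$ is singular. Pollard suspected that his assumption of positive definiteness was close to superfluous. Serinko and Babu (1992) and Radchenko (2008) analysed singular examples in one and two dimensions. Levrard (2013) derived fast rates from positive definiteness, and verified it when the density on the boundaries is small. In one dimension, the smallest eigenvalues of $D^{-1}\Gamma$ are known to slow down Lloyd's algorithm for large $k$ (see Du, Faber and Gunzburger, 1999). A few small eigenvalues have no effect on $\tau$, however, which tends to $1/2$ for the uniform distribution on an interval. Hofmeyr (2020) estimated a related boundary contribution to the degrees of freedom of $k$-means. I know of no earlier result on the behaviour of $\tau$ as the dimension grows.

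The difficulty is geometric. When $f$ is nearly constant across each cell, the divergence theorem suggests that

$$\tau\approx-\frac1d\sum_{i\ne j}r_{ij}^{-1}\int_{F_{ij}}f(x)\,(x-a_i)'(x-a_j)\,d\sigma .$$

So one must show that the two centres nearest to a boundary point do not, on average, subtend an appreciably obtuse angle. The triangle inequality gives only the bound $1/2$. A large collection of unit vectors cannot have a markedly negative average inner product, but only two vectors enter the integrand at any point.

The proof looks at the cells through a narrow Gaussian window, in which they become the regions where one of $k$ correlated normal variables is largest. Log-concavity compares the tied pair with two independent winners, whose expected inner product is a squared length (Lemma A). The only loss comes from the chance that the two winners coincide. A window with standard deviation of order $\rho\,d^{-1}(\log d)^{1/2}$ makes this chance negligible, and it changes squared distances by a relative amount of order $d^{-1}\log d$.

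Lemma A is a one-sided relative of the argument by which Šidák (1968) and Jogdeo (1970) treated symmetric rectangles. Inequalities derived row by row from log-concavity and then summed also appear in the work of Mulgund (2026) on Gaussian maxima. The conclusion is analogous to Talagrand's (2003) positivity principle for overlaps in spin glasses.

Throughout, $\sigma$ denotes $(d-1)$-dimensional measure, $\varphi$ the standard normal density on $\mathbb R^d$, and $\sum_{i\ne j}$ a sum over ordered pairs. The integral of $h$ against a measure $\nu$ is written $\nu h$ or $\nu[h]$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

**2. Ties in a Gaussian maximum.** In Lemmas A and B the dimension $d$ exceeds a suitable absolute constant. Define a cutoff

$$\psi(z)=\Big[1-\big(|z|/\sqrt d-2\big)_+^2\Big]_+^2 .$$

It is continuously differentiable, log-concave and radially decreasing. It equals one for $|z|\le2\sqrt d$ and zero for $|z|\ge3\sqrt d$. A chi-squared tail bound gives $\int|\nabla\psi|\varphi\le e^{-d/2}$. Let $\nu$ be the measure with density $\psi\varphi$.

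Consider affine functions $X_i(z)=v_i'z+\beta_i$, for $1\le i\le k$. Assume that the $v_i$ are nonzero and pairwise linearly independent, and that no three of the $X_i$ agree on a hyperplane. Put $M=\max_iX_i$, and let $v=v(z)$ be its gradient, which equals $v_i$ where $X_i$ is largest. Write

$$H_{ij}=\{X_i=X_j=M\},\qquad Q_c=\{M\le c\},\qquad G(c)=\nu Q_c .$$

The quantity to be bounded from below is

$$\Lambda(\chi)=\sum_{i\ne j}\frac{|v_i|^2}{|v_i-v_j|}\int_{H_{ij}}\chi(M)\,\psi\varphi\,d\sigma,\tag{4}$$

for a weight function $\chi$ on the real line.

The argument works at one level $c$ at a time. Define

$$g_i(c)=\frac1{|v_i|}\int_{Q_c\cap\{X_i=c\}}\psi\varphi\,d\sigma,\qquad \kappa_i(c)=\frac1{|v_i|}\int_{Q_c\cap\{X_i=c\}}(v_i'\nabla\psi)\,\varphi\,d\sigma .$$

Let $g_{ij}(t,c)$ be the $(d-2)$-dimensional integral of $\psi\varphi$ over the set
$$\{X_i=t,\ X_j=c,\ X_l\le c\text{ for all }l\ne i,j\},$$
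divided by $(|v_i|^2|v_j|^2-(v_i'v_j)^2)^{1/2}$. Write $g_{ij}(c)=g_{ij}(c,c)$. Fubini's theorem gives $\int_{-\infty}^cg_{ij}(t,c)\,dt=g_j(c)$ and, for bounded $\omega$,

$$\int\omega g_i\,dc=\nu[\omega(M)1\{X_i=M\}],\qquad \int\omega g_{ij}\,dc=\frac1{|v_i-v_j|}\int_{H_{ij}}\omega(M)\psi\varphi\,d\sigma.\tag{5}$$

LEMMA A. *For all but finitely many of the $c$ with $G(c)>0$,*

$$\sum_{i\ne j}v_i'v_j\,g_{ij}\ \ge\ \sum_i\kappa_i-\frac1G\sum_i|v_i|g_i\big(|v_i|g_i+e^{-d/2}\big).$$

PROOF. Fix $i$ and $c$. Let $z$ be standard normal, let $\gamma$ be the density of $X_i$, and put

$$h(t)=\mathbb E\big[\psi(z)\,1\{X_j\le c\text{ for all }j\ne i\}\mid X_i=t\big].$$

Conditionally, $z=w+(t-\beta_i)v_i/|v_i|^2$ with $w$ standard normal on $v_i^\perp$. Thus $h$ is the integral over $w$ of a log-concave function of $(w,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h$ is log-concave.

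Each constraint $X_j\le c$ confines $w$ to a half-space of $v_i^\perp$ that moves linearly with $t$. Hence $h$ is Lipschitz. At each $t$ for which the bounding hyperplanes are distinct, it has a derivative $\dot h$ given by

$$|v_i|^2\gamma(t)\dot h(t)=\gamma(t)\,\mathbb E\big[(v_i'\nabla\psi)\,1\{X_j\le c\text{ for all }j\ne i\}\mid X_i=t\big]-\sum_{j\ne i}v_i'v_j\,g_{ij}(t,c).\tag{6}$$

The hyperplanes for $j$ and $l$ coincide only if $\{X_j=X_l=c\}\subset\{X_i=t\}$. For given $c$ this happens for at most one $t$. It happens with $t=c$ for at most one $c$, since otherwise $X_i,X_j,X_l$ would agree on a hyperplane. Discard these values of $c$.

Log-concavity gives

$$\dot h(c)h(t)\le h(c)\dot h(t)\qquad\text{for almost all }t<c .$$

(If $h$ vanishes at either point then so does its derivative there, and both sides are zero.) Multiply by $|v_i|^2\gamma(c)\gamma(t)$ and integrate over $t<c$. Since $\gamma(c)h(c)=g_i$ and $\int_{-\infty}^c\gamma h=G$, formula (6) yields

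$$G\Big(\kappa_i-\sum_{j\ne i}v_i'v_jg_{ij}\Big)\le g_i\Big(v_i'u-\sum_{j\ne i}v_i'v_jg_j\Big),\qquad u=\int_{Q_c}\varphi\,\nabla\psi .$$

Sum over $i$, and use $|u|\le e^{-d/2}$ together with

$$\sum_{i\ne j}v_i'v_jg_ig_j=\Big|\sum_ig_iv_i\Big|^2-\sum_i|v_i|^2g_i^2\ge-\sum_i|v_i|^2g_i^2.\qquad\square$$

Because of the factor $1/G$, the lowest levels must be cut off before Lemma A is integrated. The cost of doing so, and the error term of the lemma itself, are both controlled by one exceptional set. Put

$$T=5(\log d)^{1/2},\qquad N=\{z: z'v<T\max(1,|v|)\}.$$

Note that $e^{-T^2/2}\le d^{-12}$.

LEMMA B. *Suppose that $|v|\le d$ on the support of $\psi$. For every Lipschitz function $\chi:\mathbb R\to[0,1]$,*

$$\Lambda(\chi)\ge\nu\big[\chi(M)(z'v)_+\big]-\nu\big[|\dot\chi(M)|\,|v|^2\big]-d^{-2}-2d^7\,\nu N.\tag{7}$$

PROOF. Put $\eta=d^{-6}$. As $G$ is continuous, there is a $c_0$ with $G(c_0)=\eta$. Let $\omega_0$ be zero below $c_0$, one above $c_1=c_0+1/(2d)$, and linear in between. Set $\omega=\chi\omega_0$.

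Apply the divergence theorem to the field $v_i\,\omega(M)\psi\varphi$ on $\{X_i=M\}$, and sum over $i$. By (5),

$$\sum_{i<j}|v_i-v_j|^2\int\omega g_{ij}\,dc=\nu\big[\omega(M)z'v-\dot\omega(M)|v|^2\big]-\sum_i\int\omega\kappa_i\,dc .$$

Add to this the inequality of Lemma A, integrated against $\omega$. The left sides add up to $\Lambda(\omega)$, which is at most $\Lambda(\chi)$, and the terms in $\kappa_i$ cancel. On the support of $\omega$ one has $G\ge\eta$. Integration over the whole hyperplane $\{X_i=c\}$ shows that

$$|v_i|g_i(c)\le\exp\{-(c-\beta_i)^2/(2|v_i|^2)\},$$

and $c-\beta_i=z'v_i$ on that hyperplane. Therefore

$$\Lambda(\chi)\ge\nu\big[\omega(M)z'v-\dot\omega(M)|v|^2\big]-\eta^{-1}\nu\Big[|v|\big(e^{-(z'v)^2/(2|v|^2)}+e^{-d/2}\big)\Big].\tag{8}$$

The term subtracted last is at most $d^7(2d^{-12}+\nu N)$.

It remains to remove $\omega_0$. Let $R=\{c_0<M\le c_1\}$. Because $\psi\varphi$ is radially decreasing,

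$$\sum_i(c-\beta_i)g_i(c)=\int_{Q_c}\operatorname{div}(z\psi\varphi)\le d\,G(c).$$

Integration from $c_0$ to $c_1$ gives $\nu[z'v\,1_R]\le\frac12(\eta+\nu R)$. On the other hand $z'v\ge1$ off $N$, while $|z'v|\le3d^2$ on the support of $\psi$. Thus $\nu[z'v\,1_R]\ge\nu R-4d^2\nu N$, and so

$$\nu R\le\eta+8d^2\,\nu N.$$

It follows that

$$\nu\big[\dot\omega(M)|v|^2\big]\le\nu\big[|\dot\chi(M)||v|^2\big]+2d^3(\eta+8d^2\nu N),$$

$$\nu\big[\omega(M)z'v\big]\ge\nu\big[\chi(M)(z'v)_+\big]-3d^2(2\eta+9d^2\nu N).$$

Substitution into (8) gives (7) for large $d$. □

The normal case needs one more fact: most of the probability lies in cells whose centres have nearly the same length.

LEMMA C. *Let $P=N(0,I_d)$, and suppose that each $a_i$ is the mean of $P$ over its cell. Put $B=P|a(x)|^2=d-W(\mathbf a)$. For $q\ge2$, both $|a(x)|^2-B$ and $x'a(x)-B$ have $L^q(P)$ norm at most $C(\sqrt{qB}+q)$.*

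PROOF. The function $U(x)=|x|^2-\rho(x)^2=\max_i(2a_i'x-|a_i|^2)$ has gradient $2a(x)$. Its conditional mean on $A_i$ is $|a_i|^2$. Hence $PU=B$, and $\Delta=\|U-B\|_q$ is at least $\||a(x)|^2-B\|_q$.

Every Lipschitz $U$ satisfies the Gaussian inequality $\|U-PU\|_q\le C\sqrt q\,\||\nabla U|\|_q$ (Pisier, 1986). Here it gives $\Delta\le C\sqrt{q(B+\Delta)}$, and so $\Delta\le C(\sqrt{qB}+q)$. Finally, $2x'a(x)=U(x)+|a(x)|^2$. □

**3. The main theorems.** The first theorem comes from averaging Lemma B over windows of all positions and sizes. Its main inequality requires no optimality of the centres. Define

$$f_{\mathbf a}(x)=\inf\{f(y):|y-x|\le\rho(x)\}.$$

THEOREM 1. *Let $f$ be a continuous probability density on $\mathbb R^d$, with $d\ge2$. For every $k$ and every vector $\mathbf a$ of $k$ distinct centres,*

$$\tau(\mathbf a)\le C\,\frac{\log d}d+\int(f-f_{\mathbf a}).\tag{9}$$

*Consequently $\limsup\tau\le Cd^{-1}\log d$ along any sequence of vectors of centres for which $W\to0$. If $P|x|^2<\infty$, this applies to the optimal centres as $k\to\infty$.*

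PROOF. Since $\tau\le1$, it is enough to treat large $d$. Put $\varepsilon=4T/d$ and $\delta=3\varepsilon\sqrt d$. Then $\delta^2=O(d^{-1}\log d)$, and one may assume $\delta\le1/100$.

For $y\in\mathbb R^d$ and $L>0$ set

$$x=y+\varepsilon Lz,\qquad v_i=(a_i-y)/L,\qquad\beta_i=-|v_i|^2/(2\varepsilon).$$

Then $|x-a_i|^2=L^2(\varepsilon^2|z|^2-2\varepsilon X_i)$. Thus $H_{ij}$ corresponds to $F_{ij}$, and

$$-2\varepsilon M=\rho(x)^2/L^2-\varepsilon^2|z|^2 .$$

The $v_i$ are nonzero and pairwise linearly independent for almost every $y$. No three $X_i$ agree on a hyperplane, because the bisectors between $a_i$ and the other centres are distinct.

Fix a nonzero Lipschitz function $\xi$, with values in $[0,1]$ and support in $[1/16,1/4]$. Take $\chi(c)=\xi(-2\varepsilon c)$, and put $K=\int\xi(t)\,dt/(2t)$. For $\rho>0$ and $|z|\le3\sqrt d$,

$$K(1-16\delta^2)\le\int_0^\infty\xi\Big(\frac{\rho^2}{L^2}-\varepsilon^2|z|^2\Big)\frac{dL}L=\int\frac{\xi(t)\,dt}{2(t+\varepsilon^2|z|^2)}\le K.\tag{10}$$

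Call $(y,L)$ *active* if $1/5\le\rho(y)/L\le3/5$. On the support of $\psi$ one has $|x-y|\le\delta L$. Since $\rho$ is 1-Lipschitz, $\chi(M)\psi$ vanishes identically for an inactive pair. For an active pair, on the support of $\psi$,

$$1/6\le\rho(x)/L\le2/3,\qquad|v|\le1,\qquad|x-y|\le\rho(y)/20 .$$

Let $w(y)$ be the infimum of $f$ over the closed ball of radius $\rho(y)/20$ about $y$. The last inequality implies

$$f_{\mathbf a}(x)\le w(y)\le f(x).\tag{11}$$

Now integrate (7) over the active pairs with respect to $\varepsilon^{-1}w(y)\,dy\,dL/L$.

*The left side.* Write the surface integrals in (4) in terms of $x$, which introduces a factor $(\varepsilon L)^{1-d}$. Then, for fixed $x$, replace the variable $y$ by $z$, which introduces a factor $(\varepsilon L)^d$. By (11), the result is at most

$$\sum_{i\ne j}r_{ij}^{-1}\int_{F_{ij}}f(x)\int_0^\infty\nu\Big[\xi\Big(\frac{\rho(x)^2}{L^2}-\varepsilon^2|z|^2\Big)\,|a_i-x+\varepsilon Lz|^2\Big]\frac{dL}L\,d\sigma(x).$$

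The cross term in the square is odd in $z$, so it integrates to zero. Where the integrand is nonzero, $L\le4\rho(x)$, and so $\varepsilon^2L^2|z|^2\le16\delta^2\rho(x)^2$. By (10), the left side is at most $K(1+16\delta^2)S$.

*The leading term on the right.* For fixed $z$ and $L$, replace the variable $y$ by $x$. Then

$$z'v=\varepsilon|z|^2+z'(a(x)-x)/L.\tag{12}$$

Bound $w(y)$ below by $f_{\mathbf a}(x)$, and after that bound $(z'v)_+$ below by $z'v$. The second term of (12) is odd in $z$ and drops out. Since $\nu|z|^2\ge d-1$, inequality (10) shows that the leading term contributes at least

$$K(1-16\delta^2)(d-1)\int f_{\mathbf a}.$$

*The remaining terms.* The active pairs have mass at most $\log3$ under $w(y)\,dy\,dL/L$. Also $|\dot\chi|\le C\varepsilon$ and $\varepsilon^{-1}\le d$. Hence the second and third terms on the right of (7) contribute $O(1)$.

In the last term, again replace $y$ by $x$ and use $w(y)\le f(x)$. For each $x$, the relevant values of $L$ have mass at most $\log 4$ under $dL/L$, and they satisfy $|a(x)-x|\le L$. By (12), the inequality $z'v<T$ forces either $|z|^2<d/2$ or $z'(a(x)-x)/L<-T$. For fixed $x$ and $L$ these events have total Gaussian probability at most $e^{-d/16}+d^{-12}$. The last term therefore contributes $O(d^{-4})$.

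Altogether,

$$(1+16\delta^2)S\ge(1-16\delta^2)(d-1)\int f_{\mathbf a}-C .$$

Thus $S\ge d\int f_{\mathbf a}-C\log d$, which is (9).

Finally, if $\rho(x)\ge2r$ then $W$ is at least $r^2$ times the probability of the ball of radius $r$ about $x$. So $W\to0$ implies that $\rho(x)\to0$ wherever $f(x)>0$. Continuity of $f$ and dominated convergence then give $\int f_{\mathbf a}\to1$. □

At a local minimum where $\Gamma$ exists, $S\le d$. In the regime of Theorem 1 the boundary integrals are therefore asymptotically as large as stability allows. Some term like the last one in (9) is unavoidable, because well separated clusters have $\Gamma=D$.

For the normal distribution the window can be matched to the density, and the cells need not be small.

THEOREM 2. *Let $P=N(0,I_d)$, with $d\ge2$. Let $\mathbf a$ be a local minimum of $W$ with $k\ge2$ distinct centres, and write $W=W(\mathbf a)$ and $B=d-W$. Then*

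$$0\le\tau(\mathbf a)\le C\Big(\frac{\log d}{\min(B,W)}\Big)^{1/2}.$$

*In particular, for optimal centres, $\tau\to0$ if $d\to\infty$ with $\log k/\log d\to\infty$ and $k\le d^{d/4}$.*

PROOF. Put $\alpha=(\log d/\min(B,W))^{1/2}$. One may assume that $\alpha$ is below a small absolute constant, which also forces $d$ to be large. At a local minimum each centre is the mean of its cell, and $\Gamma_{ii}\ge0$ gives

$$S_i\le dp_i.\tag{13}$$

In particular $\tau\ge0$. Set

$$\theta=W/d,\qquad\lambda=B/d=1-\theta,\qquad L=2\sqrt{\theta B},\qquad s=6T\sqrt{\theta/B}.$$

Then $L\ge1$, $s^2=O(\alpha^2\theta)$ and $sB/L=3T$. For any two points $a$ and $x$,

$$|a-\lambda x|^2=\theta|a|^2+\lambda|a-x|^2-\lambda\theta|x|^2.\tag{14}$$

Represent a point with law $P$ as $x=y+sz$, where $y\sim N(0,(1-s^2)I_d)$ and $z\sim N(0,I_d)$ are independent. Equivalently, $z=sx+(1-s^2)^{1/2}\zeta$, with $\zeta$ standard normal and independent of $x$. Given $y$, take

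$$v_i=(a_i-\lambda y)/L,\qquad\beta_i=-|a_i-y|^2/(2sL).$$

Then $X_i+|x-a_i|^2/(2sL)$ does not depend on $i$. So $H_{ij}$ again corresponds to $F_{ij}$, and the assumptions of Section 2 hold for almost every $y$. Moreover

$$Lz'v=s\big(x'a(x)-\lambda|x|^2+\lambda|z|^2\big)+(1-s^2)^{1/2}\zeta'(a(x)-\lambda x),\tag{15}$$

which has expectation $sB$.

Apply Lemma C with $q=12\log d$, and apply Gaussian concentration to $\rho$ and to the norm. Outside an event of probability $O(d^{-12})$:

- $|a(x)|^2$ and $x'a(x)$ equal $B(1+O(\alpha))$;
- $\rho(x)^2=W(1+O(\alpha))$;
- $|x|^2$, $|y|^2$ and $|z|^2$ equal $d(1+O(\alpha))$.

When these hold, (14) gives $|a(x)-\lambda x|^2=\theta B(1+O(\alpha))$. Also $\lambda s|z|=O(\alpha L)$, so $|v|\le1$. The first term on the right of (15) is then $3TL(1+O(\alpha))$. Given an $x$ with $|a(x)-\lambda x|\le L$, the second term falls below $-TL$ with probability at most $d^{-12}$. Hence the average of $\nu N$ over $y$ is $O(d^{-12})$.

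Call $y$ *good* if $(1-C\alpha)d\le|y|^2\le2d$ and $0.9\le\rho(y)/\sqrt W\le1.1$. On the support of $\psi$ one has $|x-y|=O(\alpha\sqrt W)$. So, for a suitable $C$, the point $y$ is good with probability $1-O(d^{-12})$. For good $y$, everywhere on the support of $\psi$,

$$W/2\le\rho(x)^2\le2W,\qquad|a(x)|\le3\sqrt d,\qquad|v|\le d.\tag{16}$$

Apply Lemma B with $\chi=1$, multiply by $L/s$, and integrate over good $y$. Note that $L/s\le B$ and $\mathbb E(z'v)^2=O(d^2)$. By the Cauchy–Schwarz inequality, the cutoff $\psi$ and the restriction to good $y$ change $\mathbb E(z'v)_+$ by only $O(d^{-5})$. Writing the surface integrals in terms of $x$ gives

$$\sum_{i\ne j}r_{ij}^{-1}\int_{F_{ij}}f(x)\,\mathbb E\big[1\{y\text{ good}\}\,\psi(z)\,|a_i-\lambda y|^2\mid x\big]\,d\sigma\ \ge\ B(1-Cd^{-2}).\tag{17}$$

It remains to compare the left side with $S$. For good $y$, identity (14) gives

$$|a_i-\lambda y|^2\le\lambda|a_i-y|^2+\theta(|a_i|^2-B)_++C\alpha\theta B .$$

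For $x\in F_{ij}$, convexity gives

$$\mathbb E\big[|a_i-y|^2\mid x\big]=|a_i-(1-s^2)x|^2+s^2(1-s^2)d\le\rho(x)^2+s^2(|a_i|^2+d).$$

By (16), the integrand in (17) vanishes unless $\theta\le2\rho(x)^2/d$ and $|a_i|^2\le9d$. The conditional expectation in (17) is therefore at most

$$d^{-1}\rho(x)^2\big[B(1+C\alpha)+2(|a_i|^2-B)_+\big].$$

Use (13), and then Lemma C with $q=2$, to get

$$B(1-Cd^{-2})\le B(1+C\alpha)\frac Sd+2\sum_ip_i(|a_i|^2-B)_+\le B(1+C\alpha)\frac Sd+C\sqrt B .$$

Thus $S/d\ge1-C\alpha$.

For optimal centres, splitting by the signs of coordinates shows that $B\ge(2/\pi)\min(\lfloor\log_2k\rfloor,d)$. The Gaussian rate-distortion bound is $W\ge dk^{-2/d}$ (Cover and Thomas, 2006, Chapter 10). These two inequalities give the last assertion. □

Rotational symmetry does not explain Theorem 2, since rotations account for at most $d(d-1)/2$ of the $kd$ directions.

A small value of $\tau$ affects both estimation and computation. When (2) holds, let $\Sigma_i$ be the $i$th diagonal block of $\Gamma^{-1}V\Gamma^{-1}$. The mean of the observations in the known cell $A_i$ has asymptotic covariance $V_i/(4p_i^2)$. The relative efficiency of the $i$th $k$-means centre is

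$$\operatorname{eff}_i=\Big(\frac{\det(V_i/(4p_i^2))}{\det\Sigma_i}\Big)^{1/d}.$$

It is the ratio of the sample sizes at which the two estimators give confidence ellipsoids of equal volume. Lloyd's map, in part (b) below, moves each centre to the mean of $P$ over its cell.

COROLLARY. (a) *Under the hypotheses of Pollard's theorem,*

$$\sum_ip_i\operatorname{eff}_i^{1/2}\le\tau(\boldsymbol\mu).$$

*Hence, for a fixed density with $d\ge 2$, for every sufficiently large $k$ at which those hypotheses hold, and for every $t>1$, clusters of total probability at least $1-1/t$ satisfy*

$$\operatorname{eff}_i\le Ct^2\,\frac{\log^2d}{d^2}.$$

(b) *Assume the domination condition. Let $\mathbf a$ be a local minimum with distinct centres and all $p_i>0$, and let $J$ be the derivative of Lloyd's map at $\mathbf a$. For every positive integer $m$,*

$$\sum_ip_i\,d^{-1}\operatorname{tr}(J^m)_{ii}\ge1-m\tau(\mathbf a).$$

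PROOF. Put $\tau_i=\operatorname{tr}\Gamma_{ii}/(2dp_i)$, so that $\sum_ip_i\tau_i=\tau$.

Since $V$ is block diagonal, $\Sigma_i\ge(\Gamma^{-1})_{ii}V_i(\Gamma^{-1})_{ii}$. The Schur complement formula gives $(\Gamma^{-1})_{ii}\ge\Gamma_{ii}^{-1}$. Taking determinants, and comparing geometric and arithmetic means,

$$\operatorname{eff}_i^{1/2}\le\det(\Gamma_{ii}/(2p_i))^{1/d}\le\tau_i.\tag{18}$$

Theorem 1 and Markov's inequality complete (a).

Lloyd's map is $\mathbf a\mapsto\mathbf a-D(\mathbf a)^{-1}\nabla W(\mathbf a)$, so $J=I-D^{-1}\Gamma$. The symmetric matrix $E=D^{-1/2}\Gamma D^{-1/2}$ has its eigenvalues in $[0,1]$, whence $(I-E)^m\ge I-mE$. The matrices $J^m$ and $(I-E)^m$ have the same diagonal blocks, and $\operatorname{tr}E_{ii}=d\tau_i$. This proves (b). □

To interpret (b), choose a cluster with probability $p_i$ and displace its centre slightly in a uniformly random direction. To first order in the displacement, Lloyd's algorithm needs at least $1/(2\tau)$ iterations to undo half of it on average. In the regime of Theorem 1 this is at least a constant multiple of $d/\log d$.

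Uniqueness and positive definiteness, which (a) requires, are compatible with a small $\tau$. Start from any optimum $\boldsymbol\mu$ for a dominated density, and transfer a fraction $\epsilon$ of the probability to $k$ sufficiently narrow, compactly supported, symmetric continuous bumps at the $\mu_i$. Then $\boldsymbol\mu$ becomes the unique optimum, $\Gamma$ becomes positive definite, and $\tau$ increases by at most $\epsilon$.

The constant in Theorem 1, as the proof stands, is far too large to be useful in moderate dimensions, and I do not know whether the order $d^{-1}\log d$ is best possible. For some regular cells the cancellation can be calculated exactly.

EXAMPLE. Suppose that $f$ is constant on $A_i$, and that $A_i$ is the cell of $a_i$ in a scaled and translated root lattice. All its faces then lie at the same distance $r/2$ from $a_i$. Let $m_2$ be the mean of $|x-a_i|^2$ over the cell. The divergence theorem, applied to $|x-a_i|^2(x-a_i)$, gives

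$$\tau_i=1-\frac{2(d+2)m_2}{d\,r^2}.$$

With $r^2=2$, the second moments calculated by Conway and Sloane (1982) and the bound (18) give the following values.

| Lattice | $d$ | $m_2$ | $\tau_i$ | $\operatorname{eff}_i$ at most |
|---|---|---|---|---|
| equally spaced | 1 | $1/6$ | $1/2$ | $0.250$ |
| hexagonal | 2 | $5/18$ | $4/9$ | $0.198$ |
| $D_4$ | 4 | $13/30$ | $7/20$ | $0.123$ |
| $E_8$ | 8 | $929/1620$ | $367/1296$ | $0.081$ |

For an $E_8$ cell in a configuration to which (2) applies, ignorance of the boundaries already costs more than a factor of twelve in sample size.
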